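# Lower complexity bounds for inexact restoration under a Hölder restoration condition

Claude

*Autonomous unpublished manuscript*

**Abstract** In the line search Inexact Restoration scheme of Fischer and Friedlander, restoration may raise the objective by a multiple of the infeasibility. We ask what it costs to allow a multiple of its $\alpha$-th power, $0<\alpha<1$. For problems of unrestricted dimension with Lipschitz derivatives and a feasible starting point, we count the evaluations needed to reach a small infeasibility $\delta$ and a small projected gradient norm $\varepsilon$. For $\alpha<1/2$ the optimal order is $\varepsilon^{-2}\delta^{\alpha-1}$. For $\alpha>1/2$ it is the smaller of this quantity and $\varepsilon^{-2\alpha/(2\alpha-1)}$. For $\alpha=1/2$, the exponent of complementarity constraints, our bounds differ by a factor $\delta^{O(\varepsilon)}$, and no bound independent of $\delta$ exists. The lower bounds hold for all randomized algorithms, even if the objective is linear, restoration is exact, and any number of restorations that is independent of the dimension is free.

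**Keywords** Nonlinear programming · Inexact restoration · Oracle complexity · Hölder error bound · Complementarity constraints

## 1 Introduction

This paper concerns the problem

$$F(x)\to\min\quad\text{subject to } x\in G:=\{x\in\Omega\mid H(x)=0\},\tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex, and $F:\mathbb R^n\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous derivatives on $\Omega$. Vector norms are Euclidean, matrix norms are the induced ones, and $h:=\|H\|$.

Inexact Restoration (IR) methods [11, 12] alternate between tangent steps and calls of a procedure $R:\Omega\to\Omega$ that is supplied by the user. For some $r\in[0,1)$, this procedure achieves

$$h(R(x))\le r\,h(x)\quad\text{for all }x\in\Omega.\tag{2}$$

Its side effects are limited by one of the conditions

$$F(R(x))\le F(x)+\beta h(x)^\alpha\quad\text{for all }x\in\Omega,\tag{3}$$

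$$\|R(x)-x\|\le\beta h(x)^\alpha\quad\text{for all }x\in\Omega.\tag{4}$$

The methods in [11, 12] use (4) with $\alpha=1$. Fischer and Friedlander [5] showed that the weaker condition (3) with $\alpha=1$ suffices. For complementarity constraints they went further. By means of a special majorant of $\|H\|$ they admitted the square root of the complementarity gap on the right-hand side, and they noted that other powers are possible. This raises the question of how far the exponent can be lowered for general constraints, and at what price.

Under the standard assumptions, Bueno and Martínez [2] proved that an IR method reaches infeasibility and optimality residual $\varepsilon$ within $O(\varepsilon^{-2})$ evaluations. Stronger optimality conditions for the limit points were obtained in [1]. Upper bounds for penalty and augmented Lagrangian methods are known for feasible starting points [7] and under inequalities of Łojasiewicz type for the constraints [6, 10]. The order $\varepsilon^{-2}$ in [4] needs no regularity, but it refers to a residual that is scaled by the multipliers. The lower bounds of which we are aware have the order $\varepsilon^{-2}$. They concern unconstrained problems [3], affine constraints [9], and convex constraints given by a projection oracle [8].

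We call $x$ an $(\varepsilon,\delta)$-point if $h(x)\le\delta$ and the projected gradient used in [5] has norm at most $\varepsilon$. Let

$$\mathcal C_\alpha(\varepsilon,\delta):=\begin{cases}\varepsilon^{-2}\delta^{\alpha-1}&\text{if }0<\alpha\le\frac12,\\[2pt] \min\{\varepsilon^{-2}\delta^{\alpha-1},\ \varepsilon^{-2\alpha/(2\alpha-1)}\}&\text{if }\frac12<\alpha\le1.\end{cases}$$

For a feasible starting point, unrestricted dimension, and small $\varepsilon$ and $\delta$, we prove the following.

(I) Under (2) and (3) with $\alpha\in(0,1)\setminus\{1/2\}$, every randomized algorithm needs a number of evaluations of order $\mathcal C_\alpha(\varepsilon,\delta)$ to find an $(\varepsilon,\delta)$-point. A simple IR method attains this order.

(II) For $\alpha=1/2$ the lower bound is $\varepsilon^{-2}\delta^{-1/2+O(\varepsilon)}$. It matches the upper bound if $\delta\ge e^{-1/\varepsilon}$. For smaller $\delta$ a gap remains.

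(III) If $\alpha<1/2$ and $\beta$ is large enough, the stronger condition (4) does not improve the order. For $\alpha=1/2$ and large $\beta$, the order under (4) is at least $\varepsilon^{-2}\delta^{-1/2+O(1/\beta)}$.

The lower bounds are our main result. They hold for linear $F$ and $r=0$. Calls of $R$ are not charged, and their number only has to be bounded independently of the dimension.

We borrow the coupling of consecutive coordinates from Carmon, Duchi, Hinder, and Sidford [3], and we hide the coordinates by a random rotation as in [3, 14]. The new difficulty is that an algorithm may call $R$ at an infeasible point with a low objective value. Unless the infeasibility is large there, (3) forces $R$ to disclose a good feasible point. The infeasibility must therefore grow at the correct rate on every length scale, without creating stationary points. We achieve this with a chain whose links have many different sizes, arranged in the postorder of a binary tree.

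## 2 The restoration model and an upper bound

We normalize problem (1) as follows.

**Assumption A** The derivatives $\nabla F$ and $\nabla H$ are Lipschitz continuous on $\Omega$ with modulus $1$. A point $x^0\in G$ with $F(x^0)-\min_\Omega F\le1$ is given.

As in [5], let

$$T(x):=\{d\mid x+d\in\Omega,\ \nabla H(x)^\top d=0\},\qquad d(x):=\operatorname{Proj}_{T(x)}(-\nabla F(x)).$$

The projection is characterized by

$$(\nabla F(x)+d(x))^\top(d-d(x))\ge0\quad\text{for all }d\in T(x).\tag{5}$$

In particular, $\nabla F(x)^\top d(x)\le-\|d(x)\|^2$. A point $x\in\Omega$ is an *$(\varepsilon,\delta)$-point* if $h(x)\le\delta$ and $\|d(x)\|\le\varepsilon$. This is the stopping test that belongs to the Approximate Gradient Projection condition [13].

An *$(E,Q)$-algorithm* is a measurable, possibly randomized procedure that receives $\Omega$, $x^0$ and all parameters. It makes at most $E$ evaluations of $(F,\nabla F,H,\nabla H)$ and at most $Q$ calls of $R$ at adaptively chosen points of $\Omega$, and then returns a point of $\Omega$. The numbers $E$ and $Q$ do not depend on the dimension. The map $R$ is part of the problem instance.

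*Remark 1* Suppose that $\|\nabla F(x)+\nabla H(x)\lambda+\eta\|\le\varepsilon$ for some multiplier $\lambda$ and some normal vector $\eta$ to $\Omega$ at $x$. Then $\|d(x)\|^2\le-\nabla F(x)^\top d(x)\le\varepsilon\|d(x)\|$. Hence our lower bounds also apply to unscaled approximate Karush-Kuhn-Tucker points.

The following IR method takes tangent steps of fixed length and restores only when necessary.

**Algorithm 1**

Let $\bar\beta:=\beta/(1-r^\alpha)$.

Step 0: *Initialization.* Set $k:=0$ and choose $\eta\in(0,\varepsilon]$ with

$$4\bar\beta\eta\max\{\delta,\eta^2\}^{\alpha-1}\le\varepsilon.\tag{6}$$

Step 1: *Restoration.* If $h(x^k)\le\delta$, set $y^k:=x^k$. Otherwise set $y^k:=R^j(x^k)$, where $j$ is the least positive integer with $r^jh(x^k)\le\delta/2$.

Step 2: *Stopping test.* Set $d^k:=d(y^k)$. If $\|d^k\|\le\varepsilon$, return $y^k$.

Step 3: *Tangent step.* Set $x^{k+1}:=y^k+\eta d^k/\|d^k\|$ and $k:=k+1$. Go to Step 1.

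**Theorem 1** *Let Assumption A, (2) and (3) hold with $\alpha\in(0,1]$, and let $\varepsilon,\delta\in(0,1]$. Then Algorithm 1 returns an $(\varepsilon,\delta)$-point $y^k$ with $k\le4/(\eta\varepsilon)$. For suitable $\eta$ it uses $O(\mathcal C_\alpha(\varepsilon,\delta))$ evaluations, with a constant depending only on $\alpha,\beta,r$.*

*Proof* In Step 3 we have $\eta\le\varepsilon<\|d^k\|$. Thus $x^{k+1}\in\Omega$, and Taylor's formula gives

$$F(x^{k+1})\le F(y^k)-\tfrac12\eta\varepsilon,\qquad h(x^{k+1})\le h(y^k)+\tfrac12\eta^2.\tag{7}$$

Suppose that $R$ is called in iteration $k$, and that $i\ge1$ tangent steps were taken since the previous restoration or since the start. Then $\delta<h(x^k)\le\frac12\delta+\frac12i\eta^2$. This yields $i\eta^2\ge\max\{\delta,\eta^2\}$ and $h(x^k)\le i\eta^2$. By (2), (3) and (6),

$$F(y^k)-F(x^k)\le\bar\beta(i\eta^2)^\alpha\le\bar\beta\, i\eta^2\max\{\delta,\eta^2\}^{\alpha-1}\le\tfrac14i\eta\varepsilon.$$

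Consequently $F(y^k)\le F(x^0)-\frac14k\eta\varepsilon$ in every iteration, so that $k\le4/(\eta\varepsilon)$. Each iteration needs at most two evaluations.

Condition (6) holds whenever $\eta\le\varepsilon\delta^{1-\alpha}/(4\bar\beta)$. For $\alpha>1/2$ it also holds whenever $\eta\le(\varepsilon/(4\bar\beta))^{1/(2\alpha-1)}$. Since $\mathcal C_\alpha(\varepsilon,\delta)\ge\varepsilon^{-2}$, the largest admissible $\eta$ gives the last assertion. □

Because $h(x^k)\le\delta+\frac12$, the number of calls of $R$ in Algorithm 1 is bounded independently of the dimension.

## 3 Lower bound analysis

We first associate a problem with each sequence of block sizes that meets three conditions. Lemma 3 excludes early stationary points, Lemma 4 provides the restoration map, and Lemma 5 shows that an algorithm discovers at most one coordinate per evaluation. The sizes are chosen in Lemma 6, and Theorem 2 gives the main result.

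Throughout, $\alpha\in(0,1)$ is fixed, $\bar q:=\max\{4,2^{1/(2\alpha)}\}$, $t_+:=\max\{t,0\}$, and $e_i$ is the $i$-th unit vector.

### 3.1 A family of problems

A *schedule* with constants $B>0$ and $K\ge1$ consists of positive numbers $s_v,\ell_v$ and positive integers $M_v$, $v=1,\dots,V$, such that, for all admissible indices,

$$s_{v+1}\le\bar qs_v,\qquad s_v\le\ell_v,\qquad\sum_{v=1}^Vs_v^2\le\tfrac1{25},\tag{8}$$

$$s_v\sqrt{M_v}\le K\ell_v,\tag{9}$$

$$\sum_{j=v}^{v'}\ell_j\le B\max_{v\le j\le v'}s_j^{2\alpha}\quad\text{whenever }v\le v'.\tag{10}$$

With $z_0:=0$ and $n_0:=0$ we put

$$z_v:=\sum_{j\le v}\ell_j,\quad n_v:=\sum_{j\le v}M_j,\quad I_v:=\{n_{v-1}+1,\dots,n_v\},\quad\tau_v:=\frac{s_v}{\sqrt{M_v}},$$

$$Z:=z_V,\qquad N:=n_V,\qquad s:=\min_vs_v,\qquad\iota:=\frac{\min_v\tau_v}{6\bar q}.$$

The objective will reward the growth of a scalar variable $z$. Block $v$ lets $z$ cross $[z_{v-1},z_v]$ only if the coordinate $\xi_{n_v}$ of a hidden vector $\xi\in\mathbb R^N$ is raised.

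Fix nondecreasing $C^2$ functions $\sigma,\varphi:\mathbb R\to[0,1]$ such that

- $\sigma=0$ on $(-\infty,1/(2\bar q)]$ and $\sigma=1$ on $[1/\bar q,\infty)$;
- $\varphi'\le\frac16$ everywhere, $\varphi'=\frac16$ on $[-2,2]$, and $\varphi'=0$ outside $(-3,3)$.

Following [3], let

$$\lambda(t',t):=\sigma(t')\varphi(t)-\sigma(-t')\varphi(-t).$$

This function takes values in $[-1,1]$, is nondecreasing in both arguments, and vanishes for $|t'|\le1/(2\bar q)$. Moreover, $\partial_t\lambda\le\frac16$, with equality if $|t'|\ge1/\bar q$ and $|t|\le2$.

Let $a(t):=-3\cos(\pi t)$ on $[0,1]$, extended by $-3$ to the left and by $3$ to the right. Define

$$a_v(z):=a\Big(\frac{z-z_{v-1}}{\ell_v}\Big),\quad\psi_v(t):=\operatorname{sign}(t)\frac{(|t|-\tau_v)_+^2}{s_v^2},\quad\theta(t):=\begin{cases}t_+^2,&t\le\frac12,\\ t-\frac14,&t\ge\frac12.\end{cases}$$

For $(z,\xi)\in\mathbb R\times\mathbb R^N$, and with the constant $\xi_0:=\tau_1$, set

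$$g_v(\xi):=\psi_v(\xi_{n_v})+\frac1{M_v}\sum_{i\in I_v}\lambda\Big(\frac{\xi_{i-1}}{\tau_v},\frac{\xi_i}{\tau_v}\Big),\qquad\rho_v(z,\xi):=a_v(z)-g_v(\xi).$$

Block $v$ is *violated* if $\rho_v>0$. The constraint map $c=(c_0,\dots,c_V)$ is given by

$$c_0:=\sum_{v=1}^Vs_v^2\,\theta(\rho_v),\qquad c_v:=s_v^2\big(\theta(\rho_v+\tfrac12)-\tfrac14\big)\quad(v\ge1).$$

For $v\ge1$ we have $c_v=s_v^2\rho_v$ if $\rho_v\ge0$, and $-s_v^2/4\le c_v<0$ otherwise. Hence $c\le0$ holds exactly if no block is violated.

Finally, define $b\in\mathbb R^N$ by $b_{n_v}:=4s_v$ and $b_i:=3\tau_v$ for $i\in I_v\setminus\{n_v\}$. By (8), $\|b\|\le1$.

**Lemma 1**

(a) *Each component of $c$ is nonincreasing in $\xi_i$, and it is constant in $\xi_i$ on $[b_i,\infty)$. In particular, moving any coordinates of $\xi$ towards those of $b$ increases no component of $c$.*

(b) *If $|\xi_i|\le\iota$ for all $i\ge t$, then $c(z',\xi')=c(z',\xi'_1,\dots,\xi'_t,0,\dots,0)$ for all $z'$ and all $\xi'$ near $\xi$.*

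*Proof* (a) Monotonicity follows from that of $\lambda$, $\psi_v$ and $\theta$. For $\xi_i\ge b_i$, the $\lambda$-terms containing $\xi_i$ are constant in $\xi_i$. For $i=n_v$ this uses $\tau_v\le s_v$ and $\tau_{v+1}\le\bar qs_v$. Moreover, $\xi_{n_v}\ge4s_v$ implies $\psi_v(\xi_{n_v})\ge9$ and $\rho_v\le-5$, so that $\theta(\rho_v)=\theta(\rho_v+\frac12)=0$.

(b) Every $\lambda$-term with index $i>t$ and every $\psi_v$-term with $n_v>t$ vanishes at both points. □

**Lemma 2** *There is $\Lambda\ge1$, depending only on $\alpha$, such that $\nabla c$ is Lipschitz continuous with modulus $\Lambda$, and $\|c\|\le\Lambda$ and $\|\nabla c\|\le\Lambda$ hold whenever $\|\xi\|\le2$.*

*Proof* Let $f_v$ be either $s_v^2\theta(\rho_v)$ or $s_v^2\theta(\rho_v+\frac12)$. These functions and $\rho_v$ have locally Lipschitz gradients. Let primes on $f_v$ and $\rho_v$ denote derivatives along a line with unit direction $(\zeta,\chi)$. Put $\chi_0:=0$ and

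$$\omega_v^2:=\zeta^2\,\mathbf 1_{(z_{v-1},z_v)}(z)+\sum_{i=n_{v-1}}^{n_v}\chi_i^2,\qquad\text{so that}\quad\sum_v\omega_v^2\le2.$$

Below, $C$ denotes constants depending only on $\alpha$. From $\ell_v\ge s_v$, $M_v\tau_v^2=s_v^2$ and the Cauchy-Schwarz inequality we get, almost everywhere on the line,

$$|\rho_v'|\le C\Big(1+\frac{|\xi_{n_v}|}{s_v}\Big)\frac{\omega_v}{s_v},\qquad|\rho_v''|\le C\frac{\omega_v^2}{s_v^2}.$$

The derivative of $\theta$ takes values in $[0,1]$, has Lipschitz modulus $2$, and is locally constant outside $[0,\frac12]$. If $|\xi_{n_v}|>4s_v$, then $|\rho_v|>5$. Therefore

$$0\le f_v\le5s_v^2+\xi_{n_v}^2,\qquad|f_v'|\le C(s_v+|\xi_{n_v}|)\,\omega_v,\qquad|f_v''|\le C\omega_v^2.$$

Summing the first two estimates over $v$ bounds $\|c\|$ and $\|\nabla c\|$ for $\|\xi\|\le2$. By the third, for each unit vector $y$ the second derivative of $y^\top c$ along any line is bounded by $C$ in modulus. Hence $\nabla c\,y$ is Lipschitz continuous with modulus $C$. □

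Now let $\kappa\in(0,1]$, and let $U\in\mathbb R^{\nu\times N}$ have orthonormal columns. With $x=(z,w,u)$, where $u$ contains slack variables, we consider

$$\begin{gathered}\Omega:=[0,Z]\times\{w\in\mathbb R^\nu\mid\|w\|\le2\}\times\{u\in\mathbb R^{V+1}\mid u\ge0,\ \|u\|\le1\},\\ F(x):=-\kappa z,\qquad H(x):=\Lambda^{-1}\big(c(z,U^\top w)+u\big),\qquad x^0:=(0,0,-c(0,0)).\end{gathered}\tag{11}$$

Only $H$ depends on the entries of $U$. No block is violated at $(0,0)$, so $x^0\in G$. By Lemma 2, Assumption A holds if $\kappa Z\le1$. We always write $\xi:=U^\top w$. On $\Omega$ we have

$$h(x)\le2,\qquad\|c(z,\xi)_+\|\le\Lambda h(x).\tag{12}$$

**Lemma 3** *If $x\in\Omega$, $\Lambda h(x)\le s^2$ and $z\le Z-1/K$, then $\|d(x)\|\ge\kappa/(1200\Lambda K)$.*

*Proof* Let $z\in[z_{v-1},z_v)$. We claim that $\xi_{n_{v-1}}\ge\tau_v/\bar q$. For $v=1$ this holds by the definition of $\xi_0$. For $v>1$, (12) gives $\rho_{v-1}\le1$. Since $a_{v-1}(z)=3$, we get $\psi_{v-1}(\xi_{n_{v-1}})\ge1$, and so $\xi_{n_{v-1}}\ge s_{v-1}\ge\tau_v/\bar q$.

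If some $i\in I_v$ satisfies $|\xi_i|\le2\tau_v$, take the first one. Then $|\xi_{i-1}|\ge\tau_v/\bar q$, so the $i$-th $\lambda$-term contributes $1/(6M_v\tau_v)=\tau_v/(6s_v^2)$ to $\partial_ig_v$. Otherwise take $i:=n_v$, for which $\psi_v'(\xi_i)\ge2\tau_v/s_v^2$. In both cases, monotonicity of the other terms and (9) yield

$$\partial_ig_v(\xi)\ge\frac{\tau_v}{6s_v^2}\ge\frac1{6K\ell_v}.$$

Put $\zeta:=1/(60K)$. We have $a_v'(z)\le10/\ell_v$ and $a_j'(z)=0$ for $j\ne v$. Thus every $\rho_j$, and hence every component of $c$, has a nonpositive derivative in the direction $(\zeta,e_i)$. By Lemma 1(a), the components of $c$ also have nonpositive derivatives in the direction $(0,b-\xi)$. Define

$$d_w:=U(b+e_i)-w,\qquad d_u:=-\nabla c(z,\xi)^\top(\zeta,U^\top d_w),\qquad d:=\frac{(\zeta,d_w,d_u)}{10\Lambda}.$$

Then $d_u\ge0$, $\|w+d_w\|\le2$, $\|(\zeta,d_w)\|\le5$, $\|d_u\|\le5\Lambda$ and $\|d\|\le1$. From $0\le u=\Lambda H(x)-c(z,\xi)$ we obtain $\|u\|\le s^2+\frac14\sum_js_j^2\le\frac12$. Hence $x+d\in\Omega$. By construction $\nabla H(x)^\top d=0$, so $d\in T(x)$. Now (5) gives

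$$\frac\kappa{600\Lambda K}=-\nabla F(x)^\top d\le\|d(x)\|\,(\|d\|+\kappa)\le2\|d(x)\|.\qquad\square$$

### 3.2 A restoration map that discloses no new direction

For $\xi\in\mathbb R^N$ let $p(\xi)$ be the largest $i\in\{1,\dots,N\}$ with $|\xi_i|>\iota$, or $0$ if there is none.

**Lemma 4** *There are $\Gamma\ge1$, depending only on $\alpha$, and a map $R:\Omega\to G$ for problem (11) such that*

$$F(R(x))\le F(x)+\kappa\Gamma Bh(x)^\alpha,\qquad\|R(x)-x\|\le\Gamma\big(Bh(x)^\alpha+h(x)^{1/2}\big)\tag{13}$$

*for all $x\in\Omega$. The point $R(x)$ depends on $U$ only through $\xi=U^\top w$ and the first $p(\xi)$ columns of $U$.*

*Proof* Write $h:=h(x)$ and $p:=p(\xi)$. Call block $v$ *visible* if $n_v\le p$. We construct $R(x)=(\tilde z,\tilde w,\tilde u)$ in three steps.

*Raising visible coordinates.* We *repair* each visible violated block for which $\rho_v\ge\frac12$ or $|a_v(z)|\ge\frac32$, where $\rho_v=\rho_v(z,\xi)$. To do so, we increase $\xi_{n_v}$ by the least amount $\Delta_v$ that raises $\psi_v$ by $\rho_v$. Let $\hat\xi$ be the result. By monotonicity, no repaired block is violated at $(z,\hat\xi)$.

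To bound $\Delta_v$, write the old and the new value of $\psi_v$ as $t_0|t_0|$ and $t_1|t_1|$. Then $\Delta_v\le s_v(t_1-t_0)+2\tau_v$, and the last term can be dropped if $t_0t_1>0$.

- If $\rho_v\ge\frac12$, then $(t_1-t_0)^2\le2\rho_v$ gives $\Delta_v\le3s_v\sqrt{2\rho_v}$. In this case $\theta(\rho_v)\ge\rho_v/2$.
- If $\rho_v<\frac12$, then $|a_v(z)|\ge\frac32$. The new value of $\psi_v$ differs from $a_v(z)$ by at most $1$, so $t_1^2\ge\frac12$ and $t_0t_1>0$. Hence $\rho_v=(t_1-t_0)(|t_0|+|t_1|)$ and $\Delta_v\le\sqrt2\,s_v\rho_v$.

In both cases $\Delta_v^2\le36s_v^2\theta(\rho_v)$. Thus $D:=\|\hat\xi-\xi\|$ satisfies $D^2\le36c_0(z,\xi)$. Since $\theta(t)\le t_+^2$, we also have $c_0\le s^{-2}\sum_{v\ge1}(c_v)_+^2$. By (12),

$$D\le6\sqrt{\Lambda h}\qquad\text{and}\qquad D\le6\Lambda h/s.\tag{14}$$

*Returning to the ball.* Let $b^p:=(b_1,\dots,b_p,0,\dots,0)$ and

$$\tilde w:=\frac{w+U(\hat\xi-\xi)+D\,Ub^p}{1+D},\qquad\tilde\xi:=U^\top\tilde w=\frac{\hat\xi+Db^p}{1+D}.$$

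Then $\|\tilde w\|\le2$ and $\|\tilde w-w\|\le4D$. Only the first $p$ columns of $U$ occur in $\tilde w$.

In passing from $\hat\xi$ to $\tilde\xi$, the first $p$ coordinates move towards $b$, which increases no component of $c$. The other coordinates stay in $[-\iota,\iota]$ and change by at most $D\iota$. This affects only the $\lambda$-term with index $p+1$, if there is one. That term belongs to an invisible block $v$, and the effect on $c_v$ is at most $\tau_vD\iota/6$, which is at most $\Lambda h$ by (14). Therefore

$$c_v(z,\tilde\xi)\le2\Lambda h\quad\text{for all }v\ge1,\tag{15}$$

and $c_v(z,\tilde\xi)\le c_v(z,\hat\xi)\le c_v(z,\xi)$ for visible $v$.

Every invisible block has $|g_v(\tilde\xi)|\le1$. A visible block that is violated at $(z,\tilde\xi)$ was violated at $(z,\xi)$ and was not repaired. It thus satisfies $0<\rho_v(z,\tilde\xi)<\frac12$ and $|a_v(z)|<\frac32$, which gives $z<z_v$ and $|g_v(\tilde\xi)|\le2$.

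*Lowering $z$.* If no block is violated at $(z,\tilde\xi)$, put $\tilde z:=z$. Otherwise let $v$ be the first violated block, and let $\tilde z\in(z_{v-1},z_v)$ solve $a_v(\tilde z)=g_v(\tilde\xi)$. Then $\tilde z<z$. Lowering $z$ creates no violation, and each later violated block $j$ has $a_j(\tilde z)=-3<g_j(\tilde\xi)$. So no block is violated at $(\tilde z,\tilde\xi)$. With $\tilde u:=-c(\tilde z,\tilde\xi)$ we get $\tilde u\ge0$, $\|\tilde u\|\le\frac1{100}$ and $R(x)\in G$.

It remains to estimate $z-\tilde z$ when this number is positive. First let $z\le z_v$. On $[0,1]$ the function $a'$ is concave and nonnegative, and $a'\ge7$ wherever $|a|\le2$. Hence $\rho_v(z,\tilde\xi)=a_v(z)-a_v(\tilde z)\ge(z-\tilde z)/\ell_v$. With (10) and (15),

$$z-\tilde z\le\ell_v\min\{1,\rho_v(z,\tilde\xi)\}\le B\big(s_v^2\rho_v(z,\tilde\xi)\big)^\alpha\le B(2\Lambda h)^\alpha.$$

Now let $z_{v'-1}<z\le z_{v'}$ with $v'>v$. Then block $v$ is invisible, and so are all later blocks. For $v\le j<v'$ we thus have $\rho_j(z,\tilde\xi)\ge2$, and (15) gives $s_j^2\le\Lambda h$. Since $s_{v'}\le\bar qs_{v'-1}$, (10) yields

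$$z-\tilde z\le\sum_{j=v}^{v'}\ell_j\le B(\bar q^2\Lambda h)^\alpha.$$

This proves the first inequality in (13). The second follows from the bounds on $z-\tilde z$ and $\|\tilde w-w\|$, from (14), from $h\le2$, and from

$$\|\tilde u-u\|\le\Lambda h+\Lambda\|(\tilde z-z,\tilde w-w)\|.\qquad\square$$

**Lemma 5** *Suppose that $s^2\ge\Lambda\delta$, that $\kappa=2400\Lambda K\varepsilon\le1$, and that $z_{\bar v}\le Z-1/K$ for some block $\bar v$. For every $(E,Q)$-algorithm with $E<n_{\bar v}$ there are $\nu$ and $U$ such that, on problem (11) with the map $R$ of Lemma 4, the algorithm returns an $(\varepsilon,\delta)$-point with probability at most $1/4$.*

*Proof* A point $x\in\Omega$ with $|\xi_{n_{\bar v}}|\le\iota$ is not an $(\varepsilon,\delta)$-point. Indeed, if $z\ge z_{\bar v}$, then $\rho_{\bar v}\ge2$, and (12) gives $h(x)\ge2\delta$. If $z<z_{\bar v}$ and $h(x)\le\delta$, then Lemma 3 gives $\|d(x)\|\ge2\varepsilon$.

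Let $J:=E+Q+1$ and $\nu\ge2J+16JN/\iota^2$. Let $U$ consist of the first $N$ columns of a uniformly distributed orthogonal matrix $O\in\mathbb R^{\nu\times\nu}$. We show that, for each fixed value of the algorithm's random seed, the output satisfies $|\xi_{n_{\bar v}}|\le\iota$ with probability at least $3/4$. Fubini's theorem then provides a fixed $U$.

The run is simulated by an observer who knows everything except $O$ and asks two kinds of questions. For each point $(z,w,u)$ that the algorithm submits or returns, the observer first asks for $O^\top w$. If the point is submitted for an evaluation, the observer then asks for the next column of $O$.

At any moment, let $t$ be the number of columns asked for. Let $\mathcal A$ be the span of $e_1,\dots,e_t$ and of the vectors $O^\top w$ received, so that $\dim\mathcal A\le2J$. With $P$ denoting the orthogonal projector onto $\mathcal A$, put

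$$\Pi:=\sum_{i=t+1}^N\|Pe_i\|^2=\sum_{i=1}^N\|Pe_i\|^2-t.$$

The observer gives up as soon as $\Pi>\iota^2/4$.

Suppose that the observer has received $O^\top w$ and does not give up. Since $O^\top w\in\mathcal A$, we have $|\xi_i|\le2\|Pe_i\|\le\iota$ for $t<i\le N$. By Lemma 4, the observer can compute $R(x)$. By Lemma 1(b), column $t+1$ is all that is missing to compute $H$ near $x$. So the simulation is exact, and each question is determined by the previous answers. If the observer never gives up, the output has $|\xi_{n_{\bar v}}|\le\iota$, because $t\le E<n_{\bar v}$.

A column question increases $t$ by one and $\dim\mathcal A$ by at most one. It therefore does not increase $\Pi$.

The answers received at any stage amount to the restriction of $O$ to $\mathcal A$. By invariance of the Haar measure, conditionally on these answers $O^\top$ is a uniformly distributed isometry from $(O\mathcal A)^\perp$ onto $\mathcal A^\perp$. A question for $O^\top w$ thus either leaves $\mathcal A$ unchanged or extends it by a uniformly distributed unit vector $f\in\mathcal A^\perp$. In the latter case $\Pi$ grows by $\sum_{i\le N}f_i^2$, whose conditional expectation is at most $N/(\nu-2J)$.

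There are at most $J$ such questions, and $\Pi=0$ at the start. Markov's inequality, applied to the sum of these increments, shows that the observer gives up with probability at most $4JN/(\iota^2(\nu-2J))\le1/4$. □

*Remark 2* The proof remains valid if the algorithm is given $F$ in advance and each evaluation returns all derivatives of $H$ that exist at the point.

### 3.3 The choice of the schedule

If all $s_v$ were equal, (10) would confine $z$ to an interval of length $Bs^{2\alpha}$. We therefore separate the small blocks by larger blocks of many sizes.

**Lemma 6** *Let $\beta>0$. There are $\gamma>0$ and $\mu_0\ge2$, depending only on $\alpha$ and $\beta$, with the following property. If $\varepsilon,\delta\in(0,\gamma]$, $\kappa\in[2400\Lambda\varepsilon,1]$ and $\mu:=\beta/(8\Gamma\kappa)\ge\mu_0$, then there are a schedule and a block $\bar v$ with*

$$B=4\mu,\qquad K=\frac\kappa{2400\Lambda\varepsilon},\qquad s^2\ge\Lambda\delta,\qquad\kappa Z\le1,\qquad z_{\bar v}\le Z-\frac1K,$$

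$$n_{\bar v}>\gamma\varepsilon^{-2}\cdot\begin{cases}\delta^{\alpha-1}&\text{if }\alpha<\frac12,\\ \delta^{-1/2+1/\mu}&\text{if }\alpha=\frac12,\\ \max\{\delta,\mu^{-2/(2\alpha-1)}\}^{\alpha-1}&\text{if }\alpha>\frac12.\end{cases}$$

*For $\alpha\le1/2$, the number $\mu_0$ does not depend on $\beta$.*

*Proof* Note that $K\mu=\gamma_1/\varepsilon$ with $\gamma_1:=\beta/(19200\Gamma\Lambda)$. Put $q:=2^{1/(2\alpha)}$ if $\alpha\ne\frac12$, and $q:=2\mu/(\mu-1)$ if $\alpha=\frac12$. In both cases $2^{1/(2\alpha)}\le q\le\bar q$. Let

$$s:=\begin{cases}\sqrt{\Lambda\delta}&\text{if }\alpha\le\frac12,\\ \max\big\{\sqrt{\Lambda\delta},\ (\mu(1-q/2))^{-1/(2\alpha-1)}\big\}&\text{if }\alpha>\frac12.\end{cases}$$

Fix $S\in(0,1]$, depending only on $\alpha$ and $\beta$, with $25S^2\le1-2^{1-1/\alpha}$ and $\beta S^{2\alpha}\le4\Gamma$. We take $\gamma$ so small, and for $\alpha>\frac12$ we take $\mu_0$ so large, that $s\le S/\bar q$. For $\alpha=\frac12$ we set $\mu_0:=2$, and for $\alpha<\frac12$ we set $\mu_0:=\max\{2,(1-2/q)^{-1}\}$. Let $L\ge1$ be the largest integer with $sq^L\le S$. Then $sq^L>S/\bar q$.

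Define words by $W_0:=(0)$ and $W_k:=W_{k-1}W_{k-1}(k)$. For example, $W_2=(0,0,1,0,0,1,2)$. The blocks are the letters of $W_L$ in their order. We assign

$$(s_v,\ell_v,M_v):=\begin{cases}(s,\ \mu s^{2\alpha},\ M)&\text{to each letter }0,\\ (sq^k,\ sq^k,\ 1)&\text{to each letter }k\ge1,\end{cases}\qquad M:=\lfloor(K\mu s^{2\alpha-1})^2\rfloor.$$

The sum $Z_k$ of the lengths $\ell_v$ over $W_k$ satisfies $Z_0=\mu s^{2\alpha}$ and $Z_k=2Z_{k-1}+sq^k$. We claim that

$$Z_0\ge s\qquad\text{and}\qquad\mu(sq^k)^{2\alpha}\le Z_k\le2\mu(sq^k)^{2\alpha}\quad\text{for }0\le k\le L.\tag{16}$$

For $\alpha=\frac12$, induction gives $Z_k=\mu sq^k$. For $\alpha\ne\frac12$ we have $q^{2\alpha}=2$ and $Z_k=2^k\big(Z_0+s\sum_{j=1}^k(q/2)^j\big)$. It then suffices to show that

$$s\sum_{j=0}^L(q/2)^j\le\mu s^{2\alpha}.$$

If $\alpha>\frac12$, the left side is at most $s/(1-q/2)$, and the definition of $s$ applies. If $\alpha<\frac12$, it is at most

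$$\frac{s(q/2)^L}{1-2/q}=\frac{s^{2\alpha}(sq^L)^{1-2\alpha}}{1-2/q}\le\mu_0s^{2\alpha}.$$

This proves (16). In particular, $M\ge1$ and $M\ge\frac12\gamma_1^2\varepsilon^{-2}s^{4\alpha-2}$.

Next we verify (8)–(10). Each letter $k\ge1$ follows a letter $k-1$, so $s_{v+1}\le qs_v$. By (16), $s_v\le\ell_v$. The letter $k$ occurs $2^{L-k}$ times, whence

$$\sum_vs_v^2\le\frac{S^2}{1-2/q^2}\le\frac1{25}.$$

Condition (9) follows from $K\ge1$ and the choice of $M$. Consider consecutive letters whose maximum is $k$. If $k<L$, they lie within one copy of $W_kW_k$, because these copies are separated by larger letters. Thus, also for $k=L$, their total length is at most $2Z_k\le4\mu(sq^k)^{2\alpha}$. This is (10).

By (16), $\kappa Z\le2\kappa\mu S^{2\alpha}\le1$. Let $\bar v$ be the last block of the first copy of $W_{L-1}$. If $\gamma$ is small enough, then

$$K(Z-z_{\bar v})\ge\tfrac12KZ\ge\frac{\gamma_1}{2\varepsilon}(S/\bar q)^{2\alpha}\ge1.$$

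Finally, $n_{\bar v}\ge2^{L-1}M$. For $\alpha\ne\frac12$ we have $2^L=(q^L)^{2\alpha}\ge(S/(\bar qs))^{2\alpha}$. Hence $n_{\bar v}$ is at least a constant multiple of $\varepsilon^{-2}s^{2\alpha-2}$, as asserted. For $\alpha=\frac12$, the inequality $\mu\ge2$ gives $\log_2q=1-\log_2(1-1/\mu)\le1+2/\mu$. Therefore

$$2^L=(q^L)^{1/\log_2q}\ge\Big(\frac S{\bar qs}\Big)^{1-2/\mu}\ge\frac S{\bar q\sqrt\Lambda}\,\delta^{-1/2+1/\mu}.$$

Together with $M\ge\frac12\gamma_1^2\varepsilon^{-2}$ and a further reduction of $\gamma$, this completes the proof. □

**Theorem 2** *Let $\alpha\in(0,1)$ and $\beta>0$. There is $\gamma>0$, depending only on $\alpha$ and $\beta$, such that the following holds for all $\varepsilon,\delta\in(0,\gamma]$ and all $Q\in\mathbb N$. Consider any $(E,Q)$-algorithm with*

$$E\le\begin{cases}\gamma\,\mathcal C_\alpha(\varepsilon,\delta)&\text{if }\alpha\ne\frac12,\\ \gamma\,\varepsilon^{-2}\delta^{-1/2+C\varepsilon/\beta}&\text{if }\alpha=\frac12,\end{cases}$$

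*where $C$ is an absolute constant. Then there are a problem (1) with linear objective that satisfies Assumption A, and a map $R:\Omega\to G$ that satisfies (3), on which the algorithm returns an $(\varepsilon,\delta)$-point with probability at most $1/4$.*

*Proof* Take $\kappa:=2400\Lambda\varepsilon$, so that $K=1$ and $\mu=\beta/(19200\Gamma\Lambda\varepsilon)$. For small $\gamma$ we have $\kappa\le1$ and $\mu\ge\mu_0$, and Lemma 6 provides a schedule. The problems (11) satisfy Assumption A. Since $\kappa\Gamma B=\beta/2$, the map of Lemma 4 satisfies (3).

Let $C$ be the value of $19200\Gamma\Lambda$ for $\alpha=\frac12$. After inserting $\mu$ into the bound of Lemma 6 and reducing $\gamma$, we get $E<n_{\bar v}$. For $\alpha>\frac12$ this uses

$$\mathcal C_\alpha(\varepsilon,\delta)=\varepsilon^{-2}\max\{\delta,\varepsilon^{2/(2\alpha-1)}\}^{\alpha-1}.$$

Lemma 5 now gives the assertion. □

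*Remark 3* Theorems 1 and 2 match up to constants for $\alpha\in(0,1)\setminus\{1/2\}$. For $\alpha=1/2$ they match if $\delta\ge e^{-1/\varepsilon}$, since then $\delta^{C\varepsilon/\beta}\ge e^{-C/\beta}$. In particular, for $\delta=\varepsilon$ the optimal order is $\varepsilon^{\alpha-3}$ for every $\alpha\in(0,1)$. Thus the exponent $1$ in the restoration condition of [5] cannot be lowered at all without losing the order $\varepsilon^{-2}$.

*Remark 4* For small fixed $\varepsilon$, a bound independent of $\delta$ exists exactly if $\alpha>1/2$. The same threshold is familiar from results that derive multipliers from calmness of order $\alpha$, see [15].

## 4 Distance bounds and complementarity constraints

### 4.1 Restoration with a bound on the distance

The problems in the proof of Theorem 2 have a small slope $\kappa$ and a long interval $[0,Z]$, and their restoration map may move far. For $\alpha\le1/2$ these features can be avoided.

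**Theorem 3** *Let $\alpha\in(0,\frac12]$. There is $\beta_0$, depending only on $\alpha$, such that for each $\beta\ge\beta_0$ there is $\gamma>0$ with the following property. Let $\varepsilon,\delta\in(0,\gamma]$ and $Q\in\mathbb N$, and consider any $(E,Q)$-algorithm with*

$$E\le\begin{cases}\gamma\,\varepsilon^{-2}\delta^{\alpha-1}&\text{if }\alpha<\frac12,\\ \gamma\,\varepsilon^{-2}\delta^{-1/2+C/\beta}&\text{if }\alpha=\frac12,\end{cases}$$

*where $C$ is an absolute constant. Then the conclusion of Theorem 2 holds with a problem for which $\|\nabla F\|=1$ and $\operatorname{diam}\Omega\le5$, and with a map $R:\Omega\to G$ that satisfies both (3) and (4).*

*Proof* Take $\kappa:=1$ and $\beta_0:=8\Gamma\mu_0$. Then $\mu=\beta/(8\Gamma)\ge\mu_0$, and Lemma 6 applies for small $\gamma$. It gives $Z\le1$, and so $\operatorname{diam}\Omega\le5$. Since $h\le2$ and $\alpha\le\frac12$, we have $h^{1/2}\le2h^\alpha$. By (13) and $\beta\ge16\Gamma$,

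$$\|R(x)-x\|\le(\tfrac12\beta+2\Gamma)\,h(x)^\alpha\le\beta h(x)^\alpha.$$

This is (4), and (3) follows from $\|\nabla F\|=1$. With $C$ the value of $8\Gamma$ for $\alpha=\frac12$, Lemma 6 yields $E<n_{\bar v}$. Lemma 5 completes the proof. □

In particular, these problems satisfy the global error bound $\operatorname{dist}[x,G]\le\beta\|H(x)\|^\alpha$ on $\Omega$.

### 4.2 The role of the majorant for complementarity constraints

Suppose that $x$ has subvectors $x',x''\in\mathbb R^l$ that are nonnegative on $\Omega$, and that the products $x_i'x_i''$ are among the components of $H$. In [5, Sect. 4.2], infeasibility is measured by

$$\hat h(x):=\|H(x)\|+\sqrt{(x')^\top x''},$$

and restoration may move by a multiple of $\hat h(x)$. We have $\sqrt{(x')^\top x''}\le l^{1/4}\|H(x)\|^{1/2}$, and $H$ is bounded on $\Omega$. So this requirement implies (4) with $\alpha=1/2$ and some $\beta$.

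By [5, Lemma 4], the product $x_i'x_i''$ does not increase along a direction in $T(x)$ if $(x_i',x_i'')\ne(0,0)$. Hence (7) remains true with $\hat h$ in place of $h$, as long as no point $y^k$ has a vanishing pair. Suppose that this is the case, that Assumption A holds, and that $R$ satisfies (2) and (3) with $\hat h$ in place of $h$ and with exponent $1$. The proof of Theorem 1 then applies to $\hat h$ without change. It gives $O(\varepsilon^{-2})$ evaluations, independently of $\delta$.

Theorem 3 shows that this cannot be extended to all constraints with a square root bound on the restoration step. For large $\beta$, every algorithm pays a power of $1/\delta$ whose exponent is close to $1/2$. The favorable behavior in [5] thus depends on the structure of the products $x_i'x_i''$ and does not follow from the exponent alone.

## 5 Final remarks

IR methods leave the restoration procedure to the user and rely only on a bound for its side effects. We have shown that the exponent in this bound limits what any method can guarantee, even if restoration is exact and is not charged. For $\alpha\ne1/2$, tangent steps of fixed length with occasional restoration already have the optimal order.

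The results are worst-case statements. The dimension of the hard problems grows with $1/\varepsilon$, $1/\delta$ and $Q$, and the map $R$ is chosen together with the problem. We make no claim for fixed dimension, or for special procedures such as the nearest-point projection onto $G$.

Two questions are not settled here. For $\alpha=1/2$, we do not know whether the losses $C\varepsilon/\beta$ and $C/\beta$ in the exponents of Theorems 2 and 3 are necessary. Under the distance condition (4), Theorem 3 covers neither $\alpha>1/2$ nor small $\beta$.
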